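# The Cardinality of Compound Information Bottleneck Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compound information bottleneck, an observation $Y$ on $n$ letters is compressed into a representation $Z$ that must be informative about $X$ for every law of $(X,Y)$ in a given class. When the class is a single law, $n+1$ letters suffice for $Z$. We ask how many are needed in general. For $n=2$, two letters suffice for every class. For $n\ge3$ there is no cardinality bound: we construct a compact class with ternary $Y$, quaternary $X$ and both marginals fixed, whose unique optimal representation is a continuous random variable. For classes of $K$ laws and $n\ge3$, the worst-case cardinality is exactly $n+K$. For closed convex classes with fixed marginals, $|\mathcal X|(n-1)+2$ letters suffice, and a number linear in $|\mathcal X|$ can be necessary for relative entropy balls with $n=3$.

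## I. Introduction and Problem Formulation

The information bottleneck (IB) [1] compresses an observation $Y$ while retaining information about a relevance variable $X$. In remote source coding and in oblivious relaying, the encoder may know the law of $Y$ without knowing how $Y$ is related to $X$. For this situation, Dikshtein, Weinberger and Shamai [2] introduced the *compound information bottleneck* (COMIB),

$$
R(\mathcal P,C)=\max_{P_{Z|Y}:\ I(Y;Z)\le C}\ \ \inf_{P_{XY}\in\mathcal P} I(X;Z). \tag{1}
$$

Here $X\to Y\to Z$ is a Markov chain, and all members of the nonempty class $\mathcal P$ share the marginal $P_Y$. We say that $\mathcal P$ has *fixed marginals* if they also share $P_X$. Four classes are considered in [2], typically with fixed marginals:

- the privacy funnel class, $I(X;Y)\ge C_1$;
- the minimal correlation class, $\mathbb E[XY]\ge\rho_1$;
- the total variation (TV) class, a TV ball around a nominal law $P_1$;
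- the Kullback–Leibler divergence (KLD) class, $D(P_{XY}\|P_1)\le\epsilon_1$.

The alphabet of $Z$ in (1) is unrestricted. A numerical method, such as the alternating algorithm of [2], has to choose a finite one. For the ordinary IB this costs nothing, since $|\mathcal Y|+1$ letters suffice [3]. The proof spends one letter on preserving $I(X;Z)$, whereas (1) involves one such quantity for every member of the class. This raises the question studied here: *does uncertainty about the channel force a larger representation alphabet, and is a finite alphabet always enough?*

We show that it costs no letters when $Y$ is binary. From three letters on, every additional law in the class can cost one more letter, and an infinite class can force a continuum, although $X$ and $Y$ are finite. Convex classes lie in between. They admit a finite bound, but that bound must depend on $|\mathcal X|$.

### A. Related work

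The bound $|\mathcal Y|+1$ for a single law is due to Witsenhausen and Wyner [3]. Benger, Asoodeh and Chen [4] proved that it is tight for $|\mathcal Y|\ge3$, using Hamming channels. Tang and Chen [5] proved that two letters suffice for binary $Y$. These are the closest results. They are the single-law cases of Theorem 2 and Proposition 1 below, and our proof of Proposition 1 uses the concavity property on which [5] relies.

Hirche and Winter [6] bounded the alphabet needed to approximate the IB function. Representations serving finitely many tasks are studied in [7] under an average criterion, and in [8] under worst-case excess loss. In quantum information, Ahmed and Smith [9] showed that squashed entanglement has no cardinality bound. We know of no earlier cardinality lower bound for (1) that exceeds $|\mathcal Y|+1$.

Our constructions combine two classical facts. The first is subadditivity of entropy, whose equality case is the conditional independence appearing in Wyner's common information [10]. The second is the mean value property of the biharmonic function $|z|^2\log|z|$.

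### B. Notations and Preliminaries

Throughout, $Y$ takes values in $\{0,\dots,n-1\}$ and has a pmf $\pi$ of full support, and $X$ has a finite alphabet. The simplex of $n$-ary pmfs is $\Delta_n$. Logarithms are natural, $h$ is entropy, $h_b$ is binary entropy, and $f(u)=u\log u$.

A representation enters (1) only through the law $\nu$ of the posterior $P_{Y|Z}(\cdot|Z)$. This is a probability measure on $\Delta_n$ with mean $\pi$. Conversely, every such measure defines a representation whose alphabet is its support. We identify $Z$ with $\nu$, and uniqueness always refers to $\nu$. The rate of $\nu$ is

$$r(\nu)=I(Y;Z)=h(\pi)-\int h\,d\nu,$$

and $\nu$ is *feasible* if $r(\nu)\le C$.

We identify $P_{XY}$ with the channel $T$ from $Y$ to $X$. The *rows* of $T$ are the linear forms $a_x(p)=\sum_yT(x|y)p_y$. They have nonnegative coefficients and add up to $1$, where constants are regarded as linear forms on $\Delta_n$. Then

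$$
I(X;Z)=I_T(\nu)=\sum_xJ_\nu(a_x),\qquad J_\nu(a)=\int f(a(p))\,d\nu(p)-f(a(\pi))\ge0. \tag{2}
$$

Note that $J_\nu(\lambda a)=\lambda J_\nu(a)$ for $\lambda\ge0$. For $\alpha\in[\frac14,1]$ and a bounded linear form $a$, Taylor's formula gives

$$
f(\alpha-\varepsilon a(p))=(\text{affine in }p)+O(\varepsilon^2),\qquad J_\nu(\alpha-\varepsilon a)=O(\varepsilon^2), \tag{3}
$$

uniformly in $p$ and $\nu$.

The maximum in (1) is attained, since the feasible set is weakly compact and the objective is an infimum of continuous functions. The same holds under the restriction $|\mathcal Z|\le m$, and we denote that value by $R_m(\mathcal P,C)$. Let $N(\mathcal P,C)$ be the least cardinality of an optimal representation.

We use four standard tools.

- **Richter's theorem [11].** Suppose $s$ functions are integrable under a probability measure and their span contains the constants. Then some probability measure on at most $s$ points gives them the same integrals. The points can be chosen in any prescribed set of full measure.
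- **The Fenchel–Eggleston theorem [12, App. A].** Every point in the convex hull of a compact connected subset of $\mathbb R^s$ is a convex combination of at most $s$ of its points.
- **The minimax theorem [13].** A continuous concave–convex function on a product of compact convex sets has a saddle point.
- **The KKM lemma [14].** Let $E_1,\dots,E_m\subset\Delta_m$ be closed. If for every index set $S$ the pmfs supported in $S$ lie in $\bigcup_{i\in S}E_i$, then $\bigcap_iE_i\ne\emptyset$.

## II. Results – An Overview

### A. Binary $Y$

For a binary observation, any representation can be replaced by a binary one that is at least as good for all channels at once.

**Proposition 1.** *Let $n=2$. For every representation $\nu$ there is a representation $\nu'$ on at most two letters with $r(\nu')=r(\nu)$ and $I_T(\nu')\ge I_T(\nu)$ for every channel $T$. Hence $N(\mathcal P,C)\le2$ for all $\mathcal P$ and $C$.*

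The proof is given in the Appendix.

### B. Ternary $Y$

With one more letter, essentially any law on an interval can be forced on the encoder.

**Theorem 1.** *Let $\Theta$ be a nonconstant random variable in $[0,1]$ with $\mathbb P(0<\Theta<1)>0$. Given $\Theta$, let $Y\sim\mathrm{Bin}(2,\Theta)$, and put $C=I(Y;\Theta)$. There is a compact class $\mathcal P$, with $|\mathcal X|=4$ and fixed marginals, for which $Z=\Theta$ is the unique optimal representation in (1).*

For example, if $\Theta$ is uniform on $[0,1]$, then $Y$ is uniform on three letters and $C=\log3+\frac13\log2-1$.

**Corollary 1.** *For every $n\ge3$ and every $\pi\in\Delta_n$ of full support, there are a rate $C$ and a compact class, with $|\mathcal X|=4$ and fixed marginals, for which no representation on a finite or countable alphabet is optimal.*

In the uniform example we also determine the order of the loss caused by a finite alphabet.

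**Proposition 2.** *For uniform $\Theta$ and the class constructed for Theorem 1, there are $\beta_1,\beta_2>0$ such that, for all sufficiently large $m$,*

$$e^{-\beta_1m}\le R(\mathcal P,C)-R_m(\mathcal P,C)\le e^{-\beta_2m}.$$

These results are proved in Sections III-B to III-D.

### C. Finite Classes

**Theorem 2.** *If $\mathcal P$ consists of $K$ laws, then $N(\mathcal P,C)\le n+K$. For every $n\ge3$ and $K\ge1$, equality holds for some rate and some class of $K$ strictly positive laws in which both $X$ and $Y$ are uniform.*

The upper bound is the usual support lemma, and the content of the theorem is its tightness. The alphabet of $X$ in the example depends on $n$ and $K$. The proof appears in Section III-E.

### D. Convex Classes and the KLD Constraint

The minimal correlation, TV and KLD classes are closed and convex, so the next bound applies to all three.

**Theorem 3.** *If $\mathcal P$ is closed and convex and has fixed marginals, then $N(\mathcal P,C)\le|\mathcal X|(n-1)+2$.*

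The dependence on $|\mathcal X|$ has no counterpart in the ordinary IB. For $n=3$, its order cannot be improved.

**Theorem 4.** *Let $Y$ be uniform on three letters. For every $m\ge3$ there are a rate $C$ and a KLD class $\mathcal P$, with fixed marginals and $|\mathcal X|=3m+4$, such that $N(\mathcal P,C)\ge m$.*

The proofs appear in Sections III-F and III-G.

## III. Proofs

### A. The Binomial Curve

All the lower bounds follow one plan. A first channel confines the posteriors to a curve, while being indifferent among many laws on that curve. Further channels then select one of those laws.

Let $n\ge3$, and let $b(\theta)\in\Delta_n$ be the pmf of $\mathrm{Bin}(n-1,\theta)$. For a law $\mu$ on $[0,1]$, write $\nu_\mu$ for its image under $b$. Regard $Y$ as the number of ones among exchangeable bits $U_1,\dots,U_{n-1}$, and define

$$
t(p)=\mathbb E_p[U_1]=\sum_y\frac{y\,p_y}{n-1},\qquad \Gamma(p)=D\big(p\,\|\,b(t(p))\big),
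$$

$$
B(\nu)=I(U_1;Z)=J_\nu(t)+J_\nu(1-t).
$$

Expanding the divergence gives

$$
\Gamma(p)=(n-1)h_b(t(p))-h(p)-\sum_yp_y\log\binom{n-1}{y}. \tag{4}
$$

Thus $\Gamma$ is continuous and nonnegative, and it vanishes exactly on the curve $b([0,1])$.

**Lemma 1.** *Let $\nu^*=\nu_{\mu^*}$ have mean $\pi$, and put $C=r(\nu^*)$ and $B^*=B(\nu^*)$. Every feasible $\nu$ satisfies*

$$0\le\int\Gamma\,d\nu\le(n-1)\big(B^*-B(\nu)\big).$$

*Moreover, $\nu$ is a feasible representation with $B(\nu)=B^*$ if and only if $\nu=\nu_\mu$ for a law $\mu$ that gives $1,\theta,\dots,\theta^{n-1},h_b(\theta)$ the same integrals as $\mu^*$.*

*Proof.* By (4), every $\nu$ with mean $\pi$ satisfies

$$(n-1)(B^*-B(\nu))=C-r(\nu)+\int\Gamma\,d\nu .$$

This gives the inequality, and shows that a feasible $\nu$ with $B(\nu)=B^*$ is carried by the curve. The coordinates of $b$ form a basis of the polynomials of degree at most $n-1$. Hence $\nu_\mu$ has mean $\pi$ exactly when $\mu$ and $\mu^*$ agree on those polynomials. In that case $B(\nu_\mu)=h_b(t(\pi))-\int h_b\,d\mu$, and $B(\nu_\mu)=B^*$ implies $r(\nu_\mu)=C$. ∎

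Put $\theta_0=t(\pi)$ and $\xi=\theta-\theta_0$. To a quadratic $q=\alpha_0+\alpha_1\xi+\alpha_2\xi^2$ we associate the linear form

$$
\hat q(p)=\alpha_0+\alpha_1\mathbb E_p[U_1-\theta_0]+\alpha_2\mathbb E_p[(U_1-\theta_0)(U_2-\theta_0)] .
$$

It equals $q$ at $p=b(\theta)$, and its coefficients are within $|\alpha_1|+|\alpha_2|$ of $\alpha_0$. We use the quadratics

$$
q_\phi=|1+\rho\xi e^{i\phi}|^2=1+2\rho\xi\cos\phi+\rho^2\xi^2,\qquad 0\le\phi\le\pi,\quad 0<\rho\le\tfrac14 .
$$

(In ranges of angles, $\pi$ is the usual constant.) The coefficients of $\hat q_\phi$ lie in $[\frac7{16},\frac{25}{16}]$.

**Lemma 2.** *Let $c_1=1$ and $c_k=(-1)^k/(k(k-1))$ for $k\ge2$, and put $e_k(v)=c_kv^k+c_{k+1}v^{k+2}$. For $\theta\in[0,1]$,*

$$
f(q_\phi)=2\rho^2\xi^2+2\sum_{k\ge1}e_k(\rho\xi)\cos k\phi . \tag{5}
$$

*Proof.* For $|z|<1$ we have $f(1+z)=\sum_{k\ge1}c_kz^k$ and

$$f(|1+z|^2)=2\,\mathrm{Re}\big[(1+\bar z)f(1+z)\big].$$

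Substitute $z=\rho\xi e^{i\phi}$ and collect the frequencies. ∎

The average of (5) over $\phi$ is a quadratic in $\theta$, so its integral is determined by $P_Y$. A change of the law on the curve that gains information for some angles must therefore lose information for others.

### B. Proof of Theorem 1

Let $n=3$, let $\mu^*$ be the law of $\Theta$, and let $\sigma^2>0$ be its variance. Its mean is $\theta_0$. We use the notation of Lemma 1, and note that $B^*>0$.

*Step 1: the class.* Fix $\rho$ so small that $J_{\nu^*}(\hat q_\phi)\le B^*/2$ for all $\phi$. For a small $\varepsilon>0$, to be fixed below, and $0\le s\le s_0=2\sqrt{\varepsilon B^*}/\sigma$, put

$$
a_\phi=\frac{q_\phi}{1+\rho^2\sigma^2},\qquad u_\pm=1-\varepsilon a_\phi\pm s\xi .
$$

For small $\varepsilon$, the coefficients of $\hat u_\pm$ lie in $[\frac12,\frac32]$. Define channels by their rows:

$$
T_0=\Big(\varepsilon t,\ \varepsilon(1-t),\ \tfrac{1-\varepsilon}2,\ \tfrac{1-\varepsilon}2\Big),\qquad
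T_{\phi,s}=\Big(\varepsilon\theta_0\hat a_\phi,\ \varepsilon(1-\theta_0)\hat a_\phi,\ \tfrac12\hat u_+,\ \tfrac12\hat u_-\Big).
$$

Since $\hat a_\phi(\pi)=1$ and $\hat\xi(\pi)=0$, all of them have the output law

$$P_X=\big(\varepsilon\theta_0,\ \varepsilon(1-\theta_0),\ \tfrac{1-\varepsilon}2,\ \tfrac{1-\varepsilon}2\big).$$

By (2),

$$
I_{T_0}(\nu)=\varepsilon B(\nu),\qquad I_{T_{\phi,s}}(\nu)=\varepsilon J_\nu(\hat a_\phi)+\tfrac12J_\nu(\hat u_+)+\tfrac12J_\nu(\hat u_-). \tag{6}
$$

At $s=0$, (3) gives $I_{T_{\phi,0}}(\nu^*)\le\varepsilon B^*/2+O(\varepsilon^2)<\varepsilon B^*$. Since $f''\ge\frac12$ on $(0,2]$, we also have $J_{\nu^*}(\hat u_\pm)\ge\frac14\mathrm{Var}_{\mu^*}(u_\pm)$. The average of these two variances is at least $s^2\sigma^2$, so $I_{T_{\phi,s_0}}(\nu^*)\ge\varepsilon B^*$. Hence for every $\phi$ some $s\in[0,s_0]$ satisfies

$$
I_{T_{\phi,s}}(\nu^*)=\varepsilon B^*. \tag{7}
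$$

Let $\mathcal P$ consist of $T_0$ and all the channels $T_{\phi,s}$ that satisfy (7). This class is compact. The representation $\nu^*$ achieves $\varepsilon B^*$ on every member, and by Lemma 1 no feasible $\nu$ does better on $T_0$. Thus $\nu^*$ is optimal and $R(\mathcal P,C)=\varepsilon B^*$.

*Step 2: reduction to moments.* Let $\nu$ be feasible and achieve at least $\varepsilon B^*-\delta$ on every member, where $0\le\delta\le1$. The theorem needs only $\delta=0$, and the general case will give Proposition 2. The constants in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. All other constants depend only on $\mu^*$ and $\rho$.

Lemma 1, applied through $T_0$, and Pinsker's inequality give

$$
\int\Gamma\,d\nu\le\frac{2\delta}\varepsilon,\qquad \int\|p-b(t(p))\|_1\,d\nu=O_\varepsilon(\sqrt\delta). \tag{8}
$$

Let $\mu$ be the law of $t(p)$ under $\nu$, and put $\omega_j=\int\xi^j\,d(\mu-\mu^*)$. Then $|\omega_j|\le2$. Since $\nu$ has mean $\pi$, we have $\omega_0=\omega_1=0$, and (8) gives $\omega_2=O_\varepsilon(\sqrt\delta)$. Define

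$$
M=\sup_{j\ge3}\,(\rho/2)^j|\omega_j|<\infty,\qquad \Lambda(q)=\sum_{j\ge3}\omega_j\,[\xi^j]f(q),
$$

where $[\xi^j]$ denotes a Taylor coefficient at $\xi=0$.

There is a constant $A$ such that, for small $\varepsilon$, we have $|u_\pm-1|\le\frac12$ for all complex $\xi$ with $|\xi|\le1/(A\sqrt\varepsilon)$. On this disc $|f(u_\pm)|\le1$. Cauchy's estimate gives $|[\xi^j]f(u_\pm)|\le(A\sqrt\varepsilon)^j$, so

$$
|\Lambda(u_\pm)|\le M\sum_{j\ge3}\big(2A\sqrt\varepsilon/\rho\big)^j=O(\varepsilon^{3/2})\,M. \tag{9}
$$

For $q\in\{q_\phi,u_+,u_-\}$, the function $f\circ\hat q$ is uniformly Lipschitz on $\Delta_3$, and the Taylor series of $f(q)$ converges uniformly on $|\xi|\le1$. Hence (8) gives

$$J_\nu(\hat q)-J_{\nu^*}(\hat q)=\Lambda(q)+O_\varepsilon(\sqrt\delta).$$

Insert this and (9) into the inequality $I_{T_{\phi,s}}(\nu)-I_{T_{\phi,s}}(\nu^*)\ge-\delta$, using (6), and divide by $\varepsilon$. We obtain

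$$
\Lambda(q_\phi)\ge-\eta\quad\text{for all }\phi,\qquad\text{where}\quad \eta=A'\sqrt\varepsilon\,M+O_\varepsilon(\sqrt\delta), \tag{10}
$$

and $A'$ does not depend on $\varepsilon$.

*Step 3: bounding the moments.* Put $y_j=\rho^j\omega_j$ for $j\ge3$, and $y_1=y_2=0$. By Lemma 2,

$$
\Lambda(q_\phi)=2\sum_{k\ge1}(c_ky_k+c_{k+1}y_{k+2})\cos k\phi .
$$

The function $\Lambda(q_\phi)+\eta$ of $\phi$ is nonnegative and has average $\eta$. Averaging it against $\cos k\phi$ gives

$$|c_ky_k+c_{k+1}y_{k+2}|\le\eta\qquad(k\ge1).$$

Consequently,

$$
\frac{|y_3|}2\le\eta,\qquad \frac{|y_{k+2}|}{k+1}\le\frac{|y_k|}{k-1}+k\eta\quad(k\ge2).
$$

Summing these inequalities gives $|y_j|\le j^3\eta$. Therefore $M\le\eta\max_jj^32^{-j}=4\eta$.

Now fix $\varepsilon$ small enough that, in addition to the requirements above, $4A'\sqrt\varepsilon\le\frac12$. By (10), $M\le M/2+O_\varepsilon(\sqrt\delta)$. Thus, uniformly in $j\ge0$,

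$$
|\omega_j|\le(2/\rho)^j\,O_\varepsilon(\sqrt\delta). \tag{11}
$$

If $\delta=0$, all moments of $\mu$ and $\mu^*$ agree, so $\mu=\mu^*$. By (8), $\nu$ is then carried by the curve, and so $\nu=\nu^*$. ∎

### C. Proof of Corollary 1

For $n=3$, relabel the letters so that $\pi_1$ is smallest, and put $\theta_0=\pi_2+\pi_1/2$. Then $\pi_2<\theta_0$ and

$$\pi_2-\theta_0^2=\pi_0\pi_2-\pi_1^2/4>0.$$

Hence some Beta law has mean $\theta_0$ and second moment $\pi_2$. Its binomial mixture is $\pi$. By Theorem 1, the optimal posterior law has no atoms, so the alphabet of $Z$ is uncountable.

For $n>3$, let $Y'$ be a function of $Y$ that takes three values, and use the class and rate constructed for $Y'$. Every representation of $Y'$ is a representation of $Y$ with the same rate. Conversely, every representation $Z$ of $Y$ satisfies $I(Y';Z)\le I(Y;Z)$ and $X\to Y'\to Z$. So an optimal $Z$ for $Y$ is optimal for $Y'$, and its alphabet is uncountable. ∎

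### D. Proof of Proposition 2

Here $|\xi|\le\frac12$ on $[0,1]$.

For the upper bound, let $m\ge4$. Richter's theorem gives a law $\mu$ on at most $m$ points that agrees with $\mu^*$ on $1,\theta,\dots,\theta^{m-2},h_b$. By Lemma 1, $\nu_\mu$ is feasible and loses nothing on $T_0$. The functions $f(q_\phi)$ and $f(u_\pm)$ are analytic and uniformly bounded on the complex disc $|\xi|\le1$. Their Taylor polynomials of degree $m-2$ therefore have error $O(2^{-m})$ on $|\xi|\le\frac12$. By (6), the loss on every $T_{\phi,s}$ is $O(2^{-m})$.

For the lower bound, let $\nu$ be feasible, with at most $m$ support points and loss $\delta$. Choose $\theta_1,\dots,\theta_m\in[0,1]$ to include the support of the law $\mu$ of $t(p)$, and put $\Pi(\theta)=\prod_i(\theta-\theta_i)^2$. The absolute values of its coefficients in $\xi$ add up to at most $4^m$. Since $\int\Pi\,d\mu=0$, (11) gives

$$\int_0^1\Pi\,d\theta\le(4/\rho)^{2m}\,O_\varepsilon(\sqrt\delta).$$

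On the other hand, $\int_0^1\log|\theta-\theta_i|\,d\theta\ge-\log(2e)$. Jensen's inequality therefore gives $\int_0^1\Pi\,d\theta\ge(2e)^{-2m}$. Hence $\delta\ge e^{-O(m)}$. ∎

### E. Proof of Theorem 2

For the upper bound, apply the Fenchel–Eggleston theorem to the image of $\Delta_n$ under

$$p\mapsto\big(p_1,\dots,p_{n-1},h(p),h(T_1p),\dots,h(T_Kp)\big)\in\mathbb R^{n+K}.$$

For the lower bound, we first show that positive combinations of the functions $f(q_\phi)$ approximate any polynomial, up to a quadratic.

**Lemma 3.** *Let $d\ge3$ and $\eta>0$, and let $\psi_1,\dots,\psi_K$ be polynomials of degree at most $d$. There are $\rho$, angles $\phi_1,\dots,\phi_d$, weights $w_{kj}>0$ and linear forms $\ell_k$ such that*

$$F_k(p)=\sum_{j=1}^dw_{kj}f(\hat q_{\phi_j}(p))-\ell_k(p)$$

*satisfies $|F_k(b(\theta))-\psi_k(\theta)|\le\eta$ for all $k$ and all $\theta\in[0,1]$.*

*Proof.* The polynomials $e_1,\dots,e_{d-2}$ have degrees $3,\dots,d$. So for any $\kappa>0$ we can write

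$$\kappa\rho^d\,\psi_k(\theta_0+v/\rho)=\sum_{l=1}^{d-2}g_{kl}\,e_l(v)+(\text{a quadratic in }v).$$

The coefficients of the left side are $O(\kappa)$, uniformly in $\rho\le\frac14$. Fix $\kappa$ so small that $\sum_l|g_{kl}|\le\frac12$ for all $k$ and $\rho$.

Take $\phi_j=(2j-1)\pi/(2d)$. Then $\sum_j\cos l\phi_j=0$ for $0<l<2d$, and (5) gives

$$
\frac1d\sum_{j=1}^d\Big(1+\sum_lg_{kl}\cos l\phi_j\Big)f(q_{\phi_j})=2\rho^2\xi^2+\sum_lg_{kl}\,e_l(\rho\xi)+O(\rho^{d+2}).
$$

The weights on the left are positive. The right side is $\kappa\rho^d\psi_k(\theta)$ plus a quadratic plus $O(\rho^{d+2})$. Divide by $\kappa\rho^d$, let $\ell_k$ be the linear form associated with the resulting quadratic, and take $\rho$ small. ∎

*Step 1: a moment problem.* Let $m=n+K$. Start from the $m$-point Gauss–Legendre rule on $[0,1]$, whose weights are positive. Perturb its nodes $\theta_1,\dots,\theta_m$ slightly, so that $1,\theta,\dots,\theta^{n-1},h_b$ are linearly independent on them. This is possible because their determinant at $n+1$ nodes is a nonzero real-analytic function of those nodes.

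The interpolatory quadrature weights depend continuously on the nodes, so they remain positive. They define a law $\mu^*$ on $m$ points that has the same moments as the uniform law up to order $m-1$. Thus $\nu^*=\nu_{\mu^*}$ has uniform mean. Put $C=r(\nu^*)$ and $B^*=B(\nu^*)>0$.

Choose polynomials $\chi_1,\dots,\chi_{K-1}$ that complete $1,\theta,\dots,\theta^{n-1},h_b$ to a basis of the functions on the nodes. Set

$$\chi_K=-\sum_{k<K}\chi_k,\qquad \psi_k=\chi_k-\prod_i(\theta-\theta_i)^2 .$$

Suppose $\mu$ agrees with $\mu^*$ on $1,\dots,\theta^{n-1},h_b$, and $\int\psi_k\,d(\mu-\mu^*)\ge0$ for all $k$. Summing over $k$ shows that $\mu$ is carried by the nodes and that all $K$ inequalities are equalities. Hence $\mu=\mu^*$.

The laws on at most $m-1$ points that agree with $\mu^*$ on $1,\dots,\theta^{n-1},h_b$ form a compact set. So there is $\eta>0$ such that each of them satisfies

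$$
\min_k\int\psi_k\,d(\mu-\mu^*)\le-3\eta. \tag{12}
$$

*Step 2: the channels.* Apply Lemma 3 with this $\eta$, and put

$$L_k(\nu)=\sum_jw_{kj}J_\nu(\hat q_{\phi_j}),\qquad \gamma_k=L_k(\nu^*)/B^*,\qquad \alpha_k=\tfrac12-\varepsilon\gamma_k .$$

For small $\varepsilon$, let $T_k$ have the rows $\alpha_kt$ and $\alpha_k(1-t)$, the rows $\varepsilon w_{kj}\hat q_{\phi_j}$, and one more row that completes the sum to $1$. By (3), uniformly in $\nu$,

$$
I_{T_k}(\nu)=\tfrac12B(\nu)+\varepsilon\big(L_k(\nu)-\gamma_kB(\nu)\big)+O(\varepsilon^2). \tag{13}
$$

Suppose that, along a sequence $\varepsilon\to0$, the class $\{T_1,\dots,T_K\}$ has optimal representations $\nu_\varepsilon$ on at most $m-1$ points. Pass to a weak limit $\nu$. It is feasible and has at most $m-1$ support points. Comparing $\nu_\varepsilon$ with $\nu^*$ in (13) gives, for every $k$,

$$\varepsilon\big(L_k(\nu_\varepsilon)-\gamma_kB(\nu_\varepsilon)\big)+O(\varepsilon^2)\ \ge\ \tfrac12\big(B^*-B(\nu_\varepsilon)\big)\ \ge\ 0 .$$

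It follows that $B(\nu)=B^*$ and $L_k(\nu)\ge L_k(\nu^*)$. By Lemma 1, $\nu=\nu_\mu$ for a law $\mu$ to which (12) applies. However,

$$\int\psi_k\,d(\mu-\mu^*)\ge\int F_k\,d(\nu-\nu^*)-2\eta=L_k(\nu)-L_k(\nu^*)-2\eta\ge-2\eta$$

for all $k$, a contradiction. Thus $R_{m-1}<R$ for all small $\varepsilon$.

*Step 3: uniform marginals.* Both $R$ and $R_{m-1}$ are continuous in the entries of the channels. We may therefore make all entries positive and rational while keeping $R_{m-1}<R$. Let $Q$ be a common denominator of all the output probabilities. Split each output of probability $i/Q$ into $i$ equally likely outputs. This changes no mutual information, and it makes $X$ uniform on $Q$ letters under every member of the class. ∎

### F. Proof of Theorem 3

Since the marginals are fixed, $I_T(\nu)=H(X)+\int\sum_xf(a_x)\,d\nu$ with $H(X)$ constant. This is affine in $\nu$ and convex in $T$, so there is a saddle point $(\nu^*,T^*)$. Let $a_x^*$ be the rows of $T^*$. For $T\in\mathcal P$ define

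$$g_T(p)=\sum_xa_x(p)\log a_x^*(p)\in[-\infty,0],$$

with $0\log0=0$. Nonnegativity of relative entropy gives

$$
I_T(\nu)\ge H(X)+\int g_T\,d\nu,\qquad\text{with equality for }T=T^*. \tag{14}
$$

As $s\downarrow0$, the difference quotient at $0$ of the convex function $s\mapsto\sum_xf((1-s)a^*_x(p)+sa_x(p))$ decreases to $g_T(p)-g_{T^*}(p)$. Since $T^*$ minimizes $I_T(\nu^*)$ over a convex class, monotone convergence gives

$$
\int g_T\,d\nu^*\ge\int g_{T^*}\,d\nu^*\qquad(T\in\mathcal P). \tag{15}
$$

In particular, every $g_T$ is $\nu^*$-integrable.

Choose $T_1,\dots,T_d\in\mathcal P$ that, together with $T^*$, affinely span $\mathcal P$, where $d\le(|\mathcal X|-1)(n-1)$. The set on which $g_{T_1},\dots,g_{T_d}$ are all finite has full $\nu^*$-measure. On that set, each $g_T-g_{T^*}$ is a linear combination of the functions $g_{T_j}-g_{T^*}$. Richter's theorem gives a finitely supported measure on that set which agrees with $\nu^*$ on $g_{T^*}$ and on the $n+1+d$ functions

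$$p_0,\dots,p_{n-1},\qquad h,\qquad g_{T_j}-g_{T^*}\quad(1\le j\le d).$$

Over all weights on this finite support, maximize $\int g_{T^*}\,d\nu$ while keeping these $n+1+d$ integrals fixed. This bounded linear program has an optimal solution $\nu$ with at most $n+1+d$ nonzero weights.

The solution is a feasible representation, and $\int g_T\,d\nu\ge\int g_T\,d\nu^*$ for every $T\in\mathcal P$. By (14) and (15), $I_T(\nu)\ge I_{T^*}(\nu^*)=R(\mathcal P,C)$. Finally, $n+1+d\le|\mathcal X|(n-1)+2$. ∎

### G. Proof of Theorem 4

We first build a channel whose IB Lagrangian has at least $m$ maximizers. We then place it on the boundary of a KLD ball that forces the encoder to use $m$ of them.

Let $\mu^*$ be the $m$-point Gauss–Legendre rule on $[0,1]$, with nodes $\theta_i$ and Lagrange polynomials $\chi_i$, so that $\chi_k(\theta_i)=\mathbf 1\{k=i\}$. The mean of $\nu_{\mu^*}$ is uniform. For a small $\gamma>0$, choose disjoint closed neighbourhoods $V_i$ of the points $b(\theta_i)$, of diameter at most $\gamma$ and contained in the interior of $\Delta_3$, such that

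$$\big|\chi_k(t(p))-\mathbf 1\{k=i\}\big|\le\tfrac1{4m}\qquad(p\in V_i,\ 1\le k\le m).$$

*Step 1: many maximizers.* Put $\psi_k=\chi_k-A\prod_i(\theta-\theta_i)^2$. Take $A$ so large that $\psi_k(\theta)\le0$ whenever $b(\theta)$ is in the interior of no $V_i$. Apply Lemma 3 with $d=2m$ and $\eta=1/(4m)$. For $\lambda\in\Delta_m$, put $F_\lambda=\sum_k\lambda_kF_k$.

Suppose $\lambda$ is supported in $S$. Then $F_\lambda(b(\theta_i))\ge3/(4m)$ for some $i$. At every point of the curve outside the interiors of the $V_i$ with $i\in S$, we have $F_\lambda\le2/(4m)$. So the maximum of $F_\lambda$ on the curve is attained only in those interiors.

Let $T_\lambda$ be the channel with the rows

$$\tfrac12t,\qquad\tfrac12(1-t),\qquad\varepsilon\sum_k\lambda_kw_{kj}\,\hat q_{\phi_j}\ \ (1\le j\le2m),\qquad\varepsilon^2(1+jt)\ \ (0\le j\le m),$$

and one more row that completes the sum to $1$. It has $3m+4$ rows. We call the rows $\varepsilon^2(1+jt)$ *probes*. By (3) and (4), there is a linear form $\ell_\lambda$, continuous in $\lambda$, such that

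$$
\Phi_\lambda(p):=\tfrac14h(p)-h(T_\lambda p)+\ell_\lambda(p)=-\tfrac14\Gamma(p)+\varepsilon F_\lambda(p)+O(\varepsilon^2), \tag{16}
$$

uniformly in $p$ and $\lambda$.

We claim that for small $\varepsilon$, every $S$ and every $\lambda$ supported in $S$, all maximizers of $\Phi_\lambda$ lie in $\bigcup_{i\in S}V_i$. Otherwise, take a convergent sequence of counterexamples with $\varepsilon\to0$ and $S$ fixed. By (16), the limit point lies on the curve and maximizes the limiting $F_\lambda$ there. It is outside the interiors of the $V_i$ with $i\in S$, which is impossible.

Fix such an $\varepsilon$. The sets $E_i=\{\lambda:\Phi_\lambda\text{ has a maximizer in }V_i\}$ are closed and satisfy the hypothesis of the KKM lemma. Hence for some $\lambda$ the function $\Phi=\Phi_\lambda$ has a maximizer $p^{(i)}$ in every $V_i$, and no maximizer outside $\bigcup_iV_i$. Let $T^*=T_\lambda$, with rows $a_x^*$ and joint law $P^*$.

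*Step 2: the rate.* The vectors $b(\theta_1),b(\theta_2),b(\theta_3)$ are linearly independent. For small $\gamma$ we can therefore adjust three weights of $\mu^*$ to obtain a law $\nu_\gamma$ on $p^{(1)},\dots,p^{(m)}$ with uniform mean, such that $\nu_\gamma\to\nu_{\mu^*}$ as $\gamma\to0$. Put $C=r(\nu_\gamma)$. Every representation satisfies

$$I_{T^*}(\nu)=\tfrac14r(\nu)+\int\Phi\,d\nu+\text{const}.$$

Thus $\nu_\gamma$ maximizes $I_{T^*}$ over feasible representations, and every maximizer is carried by $\bigcup_iV_i$.

*Step 3: the class.* Define

$$G_\nu(x,y)=3\int p_y\log a_x^*(p)\,d\nu,\qquad G=G_{\nu_\gamma}.$$

The array $G$ is finite. Among laws with the marginals of $P^*$, let $P_1$ minimize $D(P\|P^*)-\langle G,P\rangle$. Since $f'(0^+)=-\infty$, it has the same support as $P^*$. On that support, the Lagrange conditions give $\log(P_1/P^*)=G+u(x)+v(y)$ for some functions $u$ and $v$. For laws $P$ with these marginals, it follows that

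$$
D(P\|P_1)\le D(P^*\|P_1)\iff D(P\|P^*)\le\langle G,P-P^*\rangle . \tag{17}
$$

Let $\mathcal P$ be the KLD class defined by (17). Each member satisfies $\langle G,P\rangle\ge\langle G,P^*\rangle$. In the notation of (14), $\langle G,P\rangle=\int g_T\,d\nu_\gamma$, so $I_T(\nu_\gamma)\ge I_{T^*}(\nu_\gamma)$ for all $T\in\mathcal P$. Hence $(\nu_\gamma,T^*)$ is a saddle point. Every optimal $\nu$ therefore maximizes $I_{T^*}$, and $T^*$ minimizes $I_T(\nu)$ over $\mathcal P$.

*Step 4: all $m$ points are needed.* Let $\mathcal D$ be the space of arrays that are supported on the probe rows and have zero row and column sums. If $H\in\mathcal D$ and $\langle G,H\rangle>0$, then $P^*+sH\in\mathcal P$ for small $s>0$, because its divergence from $P^*$ is $O(s^2)$.

For an optimal $\nu$, the derivative of $I(X;Z)$ in such a direction is $\langle G_\nu,H\rangle$, and it must be nonnegative. It follows that $G_\nu$ and $G$ are linearly dependent as functionals on $\mathcal D$. On probe row $j$, up to a row constant that these functionals ignore,

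$$G_\nu(j,y)=3\int p_y\log(1+jt(p))\,d\nu .$$

Suppose that, along a sequence $\gamma\to0$, there are optimal representations on at most $m-1$ points. By Step 2, a subsequence converges to $\nu_\mu$, where $\mu$ is carried by at most $m-1$ of the nodes. Linear dependence passes to the limit. Test it on arrays supported on probe rows $0$ and $j$ and on two columns. For some $(\alpha,\beta)\ne(0,0)$, the measure $\omega=\alpha\mu+\beta\mu^*$ then satisfies

$$
\int\big(b_y(\theta)-b_{y'}(\theta)\big)\log(1+j\theta)\,d\omega=0\qquad(1\le j\le m,\ \text{all }y,y'). \tag{18}
$$

The $m\times m$ matrix $[\log(1+j\theta_i)]$ is nonsingular. Indeed, if $\sum_iz_i\log(1+s\theta_i)$ vanishes at $s=0,\dots,m$, then its derivative has $m$ zeros. That derivative is a rational function whose numerator has degree at most $m-1$. It therefore vanishes identically, which forces $z=0$.

Also, $b(\theta)$ is never uniform, because $b_1^2=4b_0b_2$. Hence (18) forces $\omega=0$, and so $\mu=\mu^*$. This is impossible, since $\mu^*$ has $m$ atoms. Thus $N(\mathcal P,C)\ge m$ for all small $\gamma$. ∎

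## IV. Concluding Remarks

The largest alphabet that an optimal COMIB representation can require is summarized below.

| Class | $n=2$ | $n\ge3$ |
|---|---|---|
| One law | $2$, by [5] | $n+1$, by [3], [4] |
| $K$ laws | $2$ | $n+K$ |
| Closed convex, fixed marginals | $2$ | at most $\lvert\mathcal X\rvert(n-1)+2$; linear growth in $\lvert\mathcal X\rvert$ occurs for $n=3$ |
| Compact, fixed marginals | $2$ | uncountable, already with $\lvert\mathcal X\rvert=4$ |

In particular, the alphabet size $n+1$ of the ordinary IB can be strictly suboptimal for the KLD class. Theorem 3 gives a size that is safe for the three convex classes of [2] with finite alphabets and fixed marginals.

The classes in Theorems 1 and 2 were constructed for the purpose. We do not know whether the privacy funnel class, which is not convex, can require an infinite alphabet when $X$ and $Y$ are finite. It also remains open whether Theorem 4 holds for the TV and minimal correlation classes, and whether Theorem 1 holds with fewer than four letters for $X$.

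## Appendix: Proof of Proposition 1

Identify a pmf with the probability $p$ of $Y=1$, and let $C=r(\nu)$. If $C\in\{0,h_b(\pi)\}$, then $\nu$ already has at most two support points, so assume otherwise. Define

$$W_\nu(s)=\int(p-s)_+\,d\nu-(\pi-s)_+\ge0,\qquad w_\nu(s)=\frac{W_\nu(s)}{s(1-s)} .$$

Taylor's formula about $\pi$ gives $r(\nu)=\int_0^1w_\nu\,ds$ and $I_T(\nu)=\int_0^1\kappa_Tw_\nu\,ds$, where

$$
\kappa_T(s)=s(1-s)\sum_x\frac{(T(x|1)-T(x|0))^2}{a_x(s)}=1-\sum_x\frac{T(x|0)\,T(x|1)}{a_x(s)} ,
$$

and zero rows are omitted. The function $\kappa_T$ is bounded and concave. This is the concavity used in [5].

Consider representations $\nu'$ supported on two points $u<\pi<v$. Their rate is continuous, and it increases strictly as the interval $[u,v]$ widens. Those of rate $C$ therefore form a continuous arc, with $u=0$ at one end and $v=1$ at the other.

Along this arc, $w_\nu-w_{\nu'}$ has integral zero. The difference $W_\nu-W_{\nu'}$ is nonnegative outside $(u,v)$ and convex on $[u,v]$. So the set on which it is negative is an interval $\mathcal I$. If $\mathcal I$ is empty for some $\nu'$, then $w_\nu=w_{\nu'}$ and we are done.

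Otherwise, note that $W_\nu-W_{\nu'}$ vanishes at $0$ and $1$. When $u=0$, convexity shows that $\mathcal I$ starts at $0$, so $\int s(w_\nu-w_{\nu'})\,ds\ge0$. When $v=1$, $\mathcal I$ ends at $1$ and the inequality is reversed. By continuity, some $\nu'$ on the arc makes this integral zero. This choice does not depend on $T$.

For any $T$, let $\ell$ be the affine function that agrees with $\kappa_T$ at the endpoints of $\mathcal I$. By concavity, $\kappa_T-\ell$ is nonnegative on $\mathcal I$ and nonpositive outside it. Therefore

$$I_T(\nu)-I_T(\nu')=\int_0^1(\kappa_T-\ell)(w_\nu-w_{\nu'})\,ds\le0 .\qquad∎$$
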